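# COLLECTIVE DAMPING FOR DISTRIBUTED ACCELERATED NASH EQUILIBRIUM LEARNING IN TWO-SUBNETWORK ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

This paper studies the continuous-time accelerated algorithm of Zeng, Dou and Cui for two-subnetwork zero-sum games with convex costs and bilinear coupling over connected undirected graphs. Its known $O(1/t^2)$ rate requires a damping coefficient of at least 3 at every agent. We obtain the rate under a condition on the collective damping of the network, which allows agents with Hölder continuous gradients to be undamped. If all costs are of this kind, one sufficiently damped agent per subnetwork is enough for almost all edge weights. The same holds for nonsmooth Lipschitz costs if the equilibrium set is bounded and the derivative feedback is reduced. The rate covers the consensus error and the restricted Nash gap of the local strategies. For Hölder continuous gradients, an invertible aggregate coupling and simple nonzero frequencies, we determine exactly which damping coefficients guarantee both boundedness and this rate. We also show that the original algorithm can fail to converge on a nonsmooth game, however large its damping.

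Keywords: two-subnetwork zero-sum game, distributed accelerated algorithm, heterogeneous damping, nonsmooth function, continuous-time algorithm

Classification: 91A10, 37N40, 93A14

## 1. INTRODUCTION

In a two-subnetwork zero-sum game, two teams compete over one payoff, and each team has to agree on its strategy through local communication. Such games describe distributed optimization against an adversary. Distributed algorithms that approach a Nash equilibrium were given in [5] for fixed graphs and in [12] for switching graphs.

Accelerated algorithms for these games build on the differential equation for Nesterov's method [16], whose damping is $\alpha/t$. Zeng, Dou and Cui [17] let each agent choose its own coefficient $\alpha_i>3$ and added derivative feedback with gain $t/2$. Their main result [17, Theorem 4.2] allows nonsmooth costs. It gives bounded trajectories, an $O(1/t^2)$ gap relative to one equilibrium, an $O(1/t)$ consensus error, and convergence under strict convexity.

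Related work treats a common coefficient $\alpha$ and a gain $\theta t$. For linear constraints, [1] proved $O(1/t^2)$ feasibility and, for Lipschitz gradients, trajectory convergence; [8] removed the Lipschitz requirement. Bilinear saddle point problems were studied in [4, 7]. The strongest result we know is that of He and Fang [6]. For continuously differentiable costs, $\theta\le1/2$ and $\alpha\ge1+1/\theta$, trajectories converge, and the gap is $o(1/t^2)$ if both inequalities are strict.

These results give every variable enough damping to be accelerated on its own. Mechanics suggests that this is unnecessary. Networks with undamped nodes can be stable [11], and a fast rotation can compensate for indefinite damping [3, 10]. Those works concern linear systems, whereas the algorithm of [17] is a differential inclusion with vanishing damping. We show that its derivative feedback nevertheless redistributes the damping over the network. The contributions are as follows.

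1. We replace the agentwise hypothesis of [17, Theorem 4.2] by a weaker condition on the *collective damping*, and we strengthen the conclusions (Theorem 4.4). Agents with Hölder continuous gradients may be undamped. For almost all edge weights, two sufficiently damped agents are enough when all costs are of this kind. They are also enough for nonsmooth Lipschitz costs if $\theta<1/2$ and the equilibrium set is bounded (Theorem 4.5 and Corollary 4.6).

2. For Hölder continuous gradients, an invertible aggregate coupling and simple nonzero frequencies, we give a necessary and sufficient condition on the damping coefficients (Theorem 4.8).

3. We show that $\theta<1/2$ is needed in the nonsmooth statements that assume it (Proposition 4.9). In particular, the convergence theorem of [6] does not extend to the nonsmooth setting of [17].

Section 2 collects preliminaries. Section 3 describes the game, the algorithm and the collective damping. Section 4 presents the results, and Section 5 concludes. The longer computations are in the appendices.

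## 2. MATHEMATICAL PRELIMINARY

### 2.1. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $(\cdot)^{\mathrm H}$ for the conjugate transpose, $\mathbf 1$ for a vector of ones, and $\otimes$ for the Kronecker product. Matrix inequalities refer to definiteness. A *coordinate projection* is a diagonal matrix with entries in $\{0,1\}$. Constants $C$ may depend on the data and on the trajectory, but not on time.

A real skew-symmetric matrix has a spectral decomposition $K=\sum_\omega \mathrm i\omega P_\omega$, with real *frequencies* $\omega$ and orthogonal projections $P_\omega$. For any matrix $M$, a comparison of blocks gives

$$M+\Sigma K-K\Sigma=\sum_\omega P_\omega MP_\omega,\qquad \Sigma=\sum_{\omega\ne\omega'}\frac{P_\omega MP_{\omega'}}{\mathrm i(\omega-\omega')}.\tag{1}$$

If $M$ is real and symmetric, then so is $\Sigma$.

### 2.2. Graph Theory

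Graphs are undirected and have positive edge weights. The Laplacian of a connected graph is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$.

### 2.3. Nonsmooth Analysis

Let $h$ be a finite convex function. If $z(\cdot)$ is locally absolutely continuous, then so is $h(z(\cdot))$. For almost all $t$, its derivative equals $\langle s,\dot z(t)\rangle$ for every $s\in\partial h(z(t))$.

**Definition 2.1.** The function $h$ has *exponent* $\gamma\in[0,1]$ if there is $\ell$ such that

$$\|s-s'\|\le\ell\big(\|a-a'\|^\gamma+\|a-a'\|\big)\tag{2}$$

for all $a\ne a'$, $s\in\partial h(a)$ and $s'\in\partial h(a')$. It is *regular* if it has a positive exponent, and *moderate* if it has exponent 0.

A function with exponent $\gamma$ also has every smaller exponent. Convex functions with a globally Hölder or Lipschitz continuous gradient are regular. The sum of a regular function and a Lipschitz convex function, such as a norm, is moderate.

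## 3. PROBLEM FORMULATION AND DISTRIBUTED ALGORITHM

### 3.1. Problem Description

The subnetworks $\mathcal G_1$ and $\mathcal G_2$ have $n_1$ and $n_2$ agents, with strategies $x_i\in\mathbb R^p$ and $y_j\in\mathbb R^q$ stacked as $\mathbf x$ and $\mathbf y$. Let $L_1,L_2$ be their Laplacians, and put $\mathbf L_1=L_1\otimes I_p$ and $\mathbf L_2=L_2\otimes I_q$. The payoff is

$$U(\mathbf x,\mathbf y)=\sum_if_i(x_i)+\mathbf y^\top H\mathbf x-\sum_jg_j(y_j),\qquad \mathbf y^\top H\mathbf x=\sum_{i,j}y_j^\top H_{i,j}x_i.\tag{3}$$

Subnetwork $\mathcal G_1$ minimizes $U$ subject to $\mathbf L_1\mathbf x=0$, and $\mathcal G_2$ maximizes it subject to $\mathbf L_2\mathbf y=0$. A *Nash equilibrium* is a saddle point of this problem. We call $\bar H=\sum_{i,j}H_{i,j}$ the *aggregate coupling*. The standing assumption is that of [17].

**Assumption 3.1.** Both graphs are connected. All costs $f_i,g_j$ are finite, convex and bounded below. A Nash equilibrium exists.

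Introduce multipliers $\lambda\in\mathbb R^{pn_1}$ and $\mu\in\mathbb R^{qn_2}$. For $z=(\mathbf x,\lambda,\mathbf y,\mu)\in\mathbb R^d$, define

$$\Phi(z)=\sum_if_i(x_i)+\sum_jg_j(y_j)+\tfrac12\mathbf x^\top\mathbf L_1\mathbf x+\tfrac12\mathbf y^\top\mathbf L_2\mathbf y,\qquad
K=\begin{bmatrix}0&\mathbf L_1&H^\top&0\\-\mathbf L_1&0&0&0\\-H&0&0&\mathbf L_2\\0&0&-\mathbf L_2&0\end{bmatrix}.\tag{4}$$

The matrix $K$ is skew-symmetric. By [17, Lemma 3.5], the Nash equilibria are exactly the $(\mathbf x,\mathbf y)$-components of the points of

$$Z=\{z:-Kz\in\partial\Phi(z)\}.$$

Let $P$ be the orthogonal projection onto the subspace $\mathcal C=\{(0,\mathbf 1\otimes a,0,\mathbf 1\otimes b)\}$ of $\ker K$. Translations by $\mathcal C$ preserve $\Phi$ and $Z$.

For $u\in\mathbb R^d$ and $R>0$, put

$$G_u(z)=\Phi(z)-\Phi(u)+\langle Ku,z\rangle,\qquad\Gamma_R(z)=\max_{\|u\|\le R}G_u(z).\tag{5}$$

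For $z^*\in Z$, the function $G_{z^*}$ is nonnegative and is the duality gap of [17]. It can vanish away from the equilibria, so we also use restricted gaps in the sense of [13]. Fix any $z^*\in Z$ and $\rho\ge\|z^*\|$ with $\rho>0$, and define

$$\begin{aligned}\mathrm{Err}(z)={}&G_{z^*}(z)+\|\mathbf L_1\mathbf x\|+\|\mathbf L_2\mathbf y\|\\&+\max_{i,j}\ \max_{\|a\|,\|b\|\le\rho}\big[U(\mathbf 1\otimes x_i,\mathbf 1\otimes b)-U(\mathbf 1\otimes a,\mathbf 1\otimes y_j)\big].\end{aligned}\tag{6}$$

All four terms are nonnegative. The last one is the largest restricted Nash gap of a pair of local strategies.

**Lemma 3.2.** Let Assumption 3.1 hold. If $G_u(z)\le0$ for all $u$, then $z\in Z$. Moreover, for each bounded set there are $C$ and $R$ such that $\mathrm{Err}\le C\,\Gamma_R$ on that set.

*Proof.* The inequality $G_u(z)\le0$ reads $\Phi(u)\ge\Phi(z)+\langle-Kz,u-z\rangle$. This proves the first claim.

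Take $u=z^*+(0,\lambda',0,\mu')$ and maximize over unit vectors $\lambda',\mu'$. This bounds the sum of the first three terms of (6) by $\Gamma_R(z)$ for large $R$. Next, the choice $u=(\mathbf 1\otimes a,0,\mathbf 1\otimes b,0)$ gives $U(\mathbf x,\mathbf 1\otimes b)-U(\mathbf 1\otimes a,\mathbf y)\le\Gamma_R(z)$. The bound on the last term follows, because $U$ is locally Lipschitz, $\|\mathbf x-\mathbf 1\otimes x_i\|\le C\|\mathbf L_1\mathbf x\|$ and $\|\mathbf y-\mathbf 1\otimes y_j\|\le C\|\mathbf L_2\mathbf y\|$. □

### 3.2. Distributed Algorithm

Let $D$ be a real diagonal matrix of damping coefficients, and let $0<\theta\le1/2$. The algorithm is

$$\ddot z+\frac1tD\dot z+\partial\Phi(z)+K(z+\theta t\dot z)\ni0,\qquad t\ge t_0>0.\tag{7}$$

By (4), an agent needs only its own cost and the variables of its neighbors and of the opponents it observes. Algorithm (8) of [17] is the case in which $\theta=1/2$ and each agent uses one coefficient, larger than 3, for both its strategy and its multiplier. Throughout,

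$$\beta=1+1/\theta\ge3,\qquad\kappa=1/\theta-2\ge0.$$

**Definition 3.3.** Let $\Pi$ be a coordinate projection. A unit vector $\varphi\in\mathbb C^d$ is a *$\Pi$-mode* if $\Pi(cK-\mathrm isI)\varphi=0$ for some real pair $(c,s)\ne(0,0)$. The *collective damping* is

$$\alpha_*(\Pi)=\min\{\varphi^{\mathrm H}D\varphi:\ \varphi\text{ is a }\Pi\text{-mode}\}.\tag{8}$$

We call $\Pi$ *admissible* if it annihilates the strategy coordinates of every agent whose cost is not regular.

**Remark 3.4.** The $\Pi$-modes form a nonempty compact set, and

$$\min_kD_{kk}=\alpha_*(0)\le\alpha_*(\Pi)\le\alpha_*(I).$$

The projection $\Pi=0$ is always admissible, and the hypothesis of [17] is $\alpha_*(0)>3$. If all costs are regular, then $\Pi=I$ is admissible. Its modes are the unit eigenvectors of $K$, so $\alpha_*(I)$ is a minimum of weighted averages of the coefficients.

## 4. MAIN RESULT

### 4.1. Existence of Solutions

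A *trajectory* is a $C^1$ function $z$ on $[t_0,\infty)$ with locally absolutely continuous derivative that satisfies (7) almost everywhere. We write $\xi(t)\in\partial\Phi(z(t))$ for the subgradient that realizes (7).

Let $F$ be finite, convex and bounded below, and let $h$ be continuous and uniformly Lipschitz in its last two arguments on $[t_0,T]$. Then $\ddot z+\partial F(z)\ni h(t,z,\dot z)$ has a solution on $[t_0,T]$ for all initial data; see [14] and [17, Lemma 2.3]. This applies to (7) for every $D$ and $\theta$, and concatenation gives a trajectory. The convergence results below hold for every trajectory.

### 4.2. Convergence of Algorithm

The first lemma converts (8) into a matrix inequality. It is a form of the Kalman–Yakubovich–Popov lemma.

**Lemma 4.1.** If $\alpha_*(\Pi)>\beta$, then there is a real symmetric matrix $S=\Pi S\Pi$ for which

$$Q=D-\beta I+SK-KS\tag{9}$$

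is positive definite.

Put $v=\theta t\dot z$. For $u\in\mathbb R^d$ and a symmetric matrix $S$, define

$$W_u=\theta^2t^2G_u(z)+\frac12\|z+v-u\|^2+\frac\theta2\langle z-u,(D-\beta I)(z-u)\rangle+\frac1{\theta t^2}\langle v,Sv\rangle.\tag{10}$$

The first three terms form the Lyapunov function of [1, 17]. When $D-\beta I$ is indefinite, that function need be neither positive nor monotone. The last term is small, but it replaces $D-\beta I$ by $Q$ in the derivative.

**Lemma 4.2.** Let Assumption 3.1 hold, let $S$ be symmetric, and define $Q$ by (9). Then, almost everywhere along a trajectory,

$$t\dot W_u\le-\kappa\theta^2t^2G_u(z)-\langle v,Qv\rangle-2\langle Sv,\xi+Kz\rangle-\frac2{\theta t^2}\langle Sv,Dv\rangle.\tag{11}$$

Lemmas 4.1 and 4.2 are proved in Appendix A.

The residual $\xi+Kz$ has to be estimated before the trajectory is known to be bounded. For $z^*\in Z$, put $\tilde z=z-z^*$ and

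$$N(t)=1+\max_{t_0\le s\le t}\Big(s\sqrt{G_{z^*}(z(s))}+\|\tilde z(s)\|+\|v(s)\|\Big).$$

**Lemma 4.3.** Let Assumption 3.1 hold. Suppose that every agent whose strategy coordinates are not all annihilated by $\Pi$ has a cost with exponent $\gamma\in[0,1]$. Then

$$\|\Pi K\tilde z\|+\|\Pi(\xi+Kz)\|\le C\big((N/t)^\gamma+N/t\big)\quad\text{almost everywhere}.\tag{12}$$

*Proof.* Put $\eta=\xi+Kz^*$. The strategy blocks of $-Kz^*$ are subgradients of the local costs. Hence $G_{z^*}(z)$ is the sum of the two Laplacian terms in (4) and of one nonnegative term

$$\Delta=h(a)-h(a^*)-\langle s^*,a-a^*\rangle$$

for each agent. Here $h$ is the agent's cost, $a$ and $a^*$ are its strategies in $z$ and $z^*$, and $s^*\in\partial h(a^*)$. Thus $\Delta\le N^2/t^2$ and $\|\mathbf L_1\mathbf x\|+\|\mathbf L_2\mathbf y\|\le CN/t$.

Let $h$ have exponent $\gamma$, and let $s\in\partial h(a)$ with $s\ne s^*$. For $r>0$, take $a'=a-r(s-s^*)/\|s-s^*\|$ and $s'\in\partial h(a')$. Convexity and (2) give

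$$0\le h(a')-h(a^*)-\langle s^*,a'-a^*\rangle\le\Delta+\langle s'-s^*,a'-a\rangle\le\Delta-r\|s-s^*\|+\ell r(r^\gamma+r).$$

The choice $r=N/t$ bounds $\|s-s^*\|$, and hence $\|\Pi\eta\|$, by the right side of (12).

Next, the vector $m=v+\theta(D-I)\tilde z$ satisfies, by (7),

$$\dot m=-\theta t\big(\eta+K(\tilde z+v)\big).\tag{13}$$

We use the integrating factor $t^{1/\theta}$, as in [6, 8]:

$$\frac{\mathrm d}{\mathrm dt}\big(t^{1/\theta}K\tilde z\big)=-\theta^{-1}t^{1/\theta-1}\eta-\theta^{-2}t^\kappa\dot m.$$

Integration by parts gives $\|\int_{t_0}^t\sigma^\kappa\dot m\,\mathrm d\sigma\|\le Ct^\kappa N(t)$. Therefore

$$\|\Pi K\tilde z(t)\|\le\theta^{-1}t^{-1/\theta}\int_{t_0}^t\sigma^{1/\theta-1}\|\Pi\eta(\sigma)\|\,\mathrm d\sigma+CN(t)t^{-2}.$$

Since $N$ is nondecreasing and $1/\theta\ge2$, this is bounded by the right side of (12). Finally, $\xi+Kz=\eta+K\tilde z$. □

**Theorem 4.4.** Let Assumption 3.1 hold, let $0<\theta\le1/2$, and suppose that $\alpha_*(\Pi)>1+1/\theta$ for some admissible $\Pi$. Every trajectory of (7) has the following properties.

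(i) The pair $(z(t),t\dot z(t))$ is bounded.

(ii) $\mathrm{Err}(z(t))=O(1/t^2)$ and $\operatorname{dist}(z(t),Z)\to0$. In particular, if the Nash equilibrium is unique, then $(\mathbf x(t),\mathbf y(t))$ converges to it.

(iii) If $\theta<1/2$, then $z(t)$ converges to a point of $Z$, $t\dot z(t)\to0$, and $\mathrm{Err}(z(t))=o(1/t^2)$.

(iv) If $\theta=1/2$ and all costs are differentiable, then $z(t)$ converges to a point of $Z$.

*Proof.* Take $S$ from Lemma 4.1, and let $\delta>0$ be a common exponent of the regular costs. The right side of (12) is then at most $CNt^{-\delta}$. We have $S=S\Pi$ and

$$\langle\tilde z,(D-\beta I)\tilde z\rangle=\langle\tilde z,Q\tilde z\rangle-2\langle\tilde z,SK\tilde z\rangle.$$

Hence (10)–(12) give, with $C$ independent of $u$,

$$t\dot W_u\le-\kappa\theta^2t^2G_u(z)-\langle v,Qv\rangle+CN^2t^{-\delta},\tag{14}$$

$$W_{z^*}\ge\theta^2t^2G_{z^*}(z)+\tfrac12\|\tilde z+v\|^2+\tfrac\theta2\langle\tilde z,Q\tilde z\rangle-CN^2t^{-\delta}.\tag{15}$$

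Parts (i) and (ii) use these inequalities only with the terms containing $Q$ deleted.

(i) Let $T\le s\le t$. Integrating (14) with $u=z^*$ and using (15), we obtain

$$\theta^2s^2G_{z^*}(z(s))+\tfrac12\|\tilde z(s)+v(s)\|^2\le W_{z^*}(T)+CT^{-\delta}N(t)^2.$$

Since $\frac{\mathrm d}{\mathrm ds}(s^{1/\theta}\tilde z)=\theta^{-1}s^{1/\theta-1}(\tilde z+v)$, the vector $\tilde z(s)$ is a weighted average of $\tilde z(T)$ and the values of $\tilde z+v$ on $[T,s]$. The displayed bound therefore controls $\tilde z$ and $v$ separately, and

$$N(t)^2\le C_T+CT^{-\delta}N(t)^2,$$

where $C$ does not depend on $T$. Choosing $T$ with $CT^{-\delta}\le1/2$ shows that $N$ is bounded.

(ii) By (i), there is $C_R$ such that $|W_u-\theta^2t^2G_u(z)|\le C_R$ whenever $\|u\|\le R$. Then (14) gives

$$t\dot W_u\le-\kappa(W_u-C_R)+Ct^{-\delta}.$$

As $\kappa\ge0$ and $t^{-1-\delta}$ is integrable, $W_u$ is bounded above uniformly for $\|u\|\le R$. Thus $t^2\Gamma_R(z(t))$ is bounded above for every $R$. Lemma 3.2 gives the rate and shows that all cluster points lie in $Z$.

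We record a fact needed for both remaining parts. For $u\in Z$, the function $W_u$ is bounded below. Since $Q>0$, inequality (14) shows that $W_u$ has a finite limit and that

$$\int_{t_0}^\infty\big(\kappa t^2G_u(z)+\|v\|^2\big)\frac{\mathrm dt}t<\infty.$$

Let $u=\lim z(t_k)$ be a cluster point. By the Cauchy–Schwarz inequality, $\int_{t_k}^{2t_k}\|\dot z\|\,\mathrm dt\to0$. Hence there are $s_k\in[t_k,2t_k]$ with

$$z(s_k)\to u,\qquad v(s_k)\to0,\qquad\kappa s_k^2G_u(z(s_k))\to0.\tag{16}$$

(iii) Now $\kappa>0$. Let $\bar z$ be a cluster point. By (16), the limit of $W_{\bar z}$ is 0. Inequality (15), applied with $\bar z$ in place of $z^*$, gives $z\to\bar z$ and $v\to0$.

Consequently $W_u-\theta^2t^2G_u(z)$ tends to a quadratic function $\chi(u)$, uniformly for $\|u\|\le R$. By (14),

$$t\dot W_u\le-\kappa\big(W_u-\chi(u)\big)+o(1)$$

with the same uniformity. Integration gives $\limsup t^2\Gamma_R(z(t))\le0$, and Lemma 3.2 applies.

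(iv) We compare two Lyapunov functions, as in [6, 9]. Let $u,u'$ be cluster points, and put $e=u'-u$. The numbers $G_u(u')$ and $G_{u'}(u)$ are nonnegative and sum to zero. So $u'$ minimizes $G_u$, which gives $Ku=-\nabla\Phi(u')=Ku'$ and then $G_u=G_{u'}$. It follows that

$$W_u-W_{u'}=\langle z+v+\theta(D-\beta I)z,\,e\rangle+\text{constant}.$$

This function converges. Evaluating its limit along the sequences (16) for $u$ and for $u'$ yields $\|e\|^2+\theta\langle e,(D-\beta I)e\rangle=0$. Since $Ke=0$, the second term equals $\theta\langle e,Qe\rangle\ge0$. Hence $e=0$. □

In Theorem 4.4, an agent whose cost is not regular still needs its own damping, because each of its strategy coordinate vectors is a $\Pi$-mode. The next theorem removes this restriction for moderate costs.

**Theorem 4.5.** Let Assumption 3.1 hold. Suppose that all costs are moderate, the set of Nash equilibria is bounded, and $\alpha_*(I)>1+1/\theta$. Then every trajectory of (7) is bounded and satisfies $\operatorname{dist}(z(t),Z)\to0$. Moreover:

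(i) If $\theta<1/2$, then $t\dot z(t)$ is bounded and $\mathrm{Err}(z(t))=O(1/t^2)$.

(ii) If $\theta=1/2$, then $\mathrm{Err}(z(t))=O(\log t/t^2)$.

*Proof.* Apply Lemmas 4.1–4.3 with $\Pi=I$ and $\gamma=0$, and let $Q\ge2\epsilon I$ with $\epsilon>0$. By Young's inequality, (14) and (15) are replaced by

$$\begin{aligned}t\dot W_u&\le-\kappa\theta^2t^2G_u(z)-\epsilon\|v\|^2+C(1+N^2/t^2),\\W_{z^*}&\ge\theta^2t^2G_{z^*}(z)+\tfrac12\|\tilde z+v\|^2-C(1+N^2/t^2).\end{aligned}\tag{17}$$

The argument for Theorem 4.4 (i) now gives $N(t)^2\le C_T+C\log(t/T)+CT^{-2}N(t)^2$. So $N^2=O(\log t)$. Hence the error terms in (17) are bounded, $K\tilde z$ is bounded, and $G_{z^*}(z(t))\to0$.

Suppose that $(I-P)\tilde z$ is unbounded. Normalizing it along a sequence on which its norm diverges, we obtain a unit limit vector $e\perp\mathcal C$ with $Ke=0$. The function $G_{z^*}$ is convex, nonnegative, invariant under $\mathcal C$, and zero at $z^*$. Therefore $G_{z^*}(z^*+se)=0$ for all $s\ge0$, which gives

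$$-K(z^*+se)=-Kz^*\in\partial\Phi(z^*+se).$$

So this ray lies in $Z$. As the equilibrium set is bounded, the strategy components of $e$ vanish. Then $Ke=0$ forces $e\in\mathcal C$, a contradiction.

Since $P\eta=0$ and $PK=0$, the vector $Pm$ is constant by (13). The definition of $m$ gives

$$t\frac{\mathrm d}{\mathrm dt}P\tilde z=-P(D-I)P\tilde z-PD(I-P)\tilde z+\theta^{-1}Pm.\tag{18}$$

Unit vectors of $\mathcal C$ are $I$-modes, so $P(D-I)P$ is positive definite on $\mathcal C$. Thus $P\tilde z$ is bounded, and so is $z$.

If $\kappa>0$, we combine (17) with $W_{z^*}\le\theta^2t^2G_{z^*}(z)+C(1+\|v\|^2)$ to get $t\dot W_{z^*}\le-cW_{z^*}+C$ for some $c>0$. Hence $W_{z^*}$ and $v$ are bounded. Then $t\dot W_u\le-\kappa W_u+C_R$ for $\|u\|\le R$, so $t^2\Gamma_R(z(t))$ is bounded above.

If $\kappa=0$, then $t\dot W_u\le C$ and $W_u\ge\theta^2t^2G_u(z)-C_R$ for $\|u\|\le R$. So $t^2\Gamma_R(z(t))\le C_R'\log t$ for large $t$. In both cases Lemma 3.2 completes the proof. □

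**Corollary 4.6.** Fix two connected graphs, any coupling $H$, any $\theta\in(0,1/2]$, and one agent in each subnetwork. Let these two agents use the coefficient $\alpha$ for their strategies and multipliers, and let all other agents be undamped. For Lebesgue almost all edge weights there is $\alpha_0$, independent of the costs, such that $\alpha_*(I)>1+1/\theta$ whenever $\alpha>\alpha_0$. Under Assumption 3.1, Theorem 4.4 then applies to all regular costs, and Theorem 4.5 applies to all moderate costs with a bounded equilibrium set.

*Proof.* Write $D=\alpha E$, where $E$ is a coordinate projection. By compactness, it suffices to show that no eigenvector of $K$ lies in $\ker E$. This is observability of $(E,K)$, and it is equivalent to

$$\det\sum_{k=0}^{d-1}(K^k)^\top EK^k\ne0.$$

The determinant is a polynomial in the edge weights. So it is enough to find one choice of nonnegative weights at which it is nonzero.

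We claim that every rooted tree has positive weights for which no Laplacian eigenvector vanishes at the root. This is clear for one vertex. Suppose that it holds for a tree with Laplacian $L$, and attach a leaf with weight $\epsilon$. A unit eigenvector that vanishes at the root is not constant, so it is orthogonal to $\mathbf 1$. If such vectors existed along a sequence $\epsilon\to0$, a limit would be a unit eigenvector of $L\oplus0$ with the same two properties. It would vanish on the old tree by hypothesis, and at the leaf by orthogonality. This contradiction proves the claim.

Use such weights on spanning trees rooted at the chosen agents, and weight zero elsewhere. Let $K_0$ be the resulting matrix (4) with $H=0$. If $K_0\varphi=\mathrm i\omega\varphi$, then applying $K_0$ again shows that each of the four blocks of $\varphi$ lies in the kernel of $\mathbf L_1-|\omega|I$ or of $\mathbf L_2-|\omega|I$. Hence $(E,K_0)$ is observable.

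Finally, restore $H$ and multiply all weights by $s$. Then $K/s\to K_0$ as $s\to\infty$, so $(E,K)$ is observable for large $s$. □

**Remark 4.7.** Suppose that both graphs are paths with $n$ vertices, $H_{i,j}=0$ for $i\ne j$, and the first agent of each path is damped. Then all positive weights work. Indeed, if an eigenvector of $K$ vanishes at agents $1,\dots,k$ of both paths, the rows of agent $k$ show that it vanishes at agent $k+1$.

In general, $\alpha_0$ depends on the whole matrix $K$. Also $\alpha_*(I)\le\operatorname{tr}D/d$, so the corollary concentrates the damping without lowering its average.

### 4.3. Comparison with Existing Results

For $\Pi=0$ and $\theta=1/2$, Theorem 4.4 contains [17, Theorem 4.2], since the strict convexity assumed there makes the equilibrium unique. It also bounds the Nash gaps in (6) and improves $\mathbf x^\top\mathbf L_1\mathbf x=O(1/t^2)$ to $O(1/t^4)$. The latter improvement was obtained in [1] for smooth linearly constrained minimization with a common damping coefficient.

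For $D=\alpha I$ with $\alpha>\beta$ and differentiable costs, convergence and the little-o estimate of $G_{z^*}$ are due to [6], which also proves convergence at $\alpha=\beta$. The Lyapunov arguments of [1, 6, 17] need $D\ge\beta I$. The next theorem shows exactly how far this can be relaxed in a nondegenerate case.

**Theorem 4.8.** Let both graphs be connected, let $p=q$, let $\bar H$ be invertible, and let $0<\theta\le1/2$. Consider the conditions

(A) $\varphi^{\mathrm H}D\varphi\ge1+1/\theta$ for every unit eigenvector $\varphi$ of $K$ with nonzero eigenvalue;

(B) $e^\top De>1$ for every unit vector $e\in\mathcal C$.

(i) If (A) and (B) hold, then conclusions (i) and (ii) of Theorem 4.4 hold for all regular costs that satisfy Assumption 3.1.

(ii) Suppose that $P_\omega DP_\omega$ is a multiple of $P_\omega$ for each $\omega\ne0$, as is the case when the nonzero eigenvalues of $K$ are simple. Let all costs be zero. If (A) or (B) fails, then $(z,t\dot z)$ is unbounded for some trajectory. If (A) fails, then $t^2\mathrm{Err}(z(t))$ is also unbounded for some trajectory.

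*Proof.* First, $\ker K=\mathcal C$. Indeed, $Kz=0$ gives $\mathbf x=\mathbf 1\otimes a$ and $\mathbf y=\mathbf 1\otimes b$. Summing the remaining equations over each subnetwork gives $\bar Ha=0$ and $\bar H^\top b=0$. So $a=b=0$ and $z\in\mathcal C$.

(i) Let $S$ be the matrix $\Sigma$ in (1) for $M=D$. By (A),

$$Q=\sum_\omega P_\omega(D-\beta I)P_\omega\ge-CP.$$

Translating $z^*$ by $e\in\mathcal C$ changes the constant $Pm$ by $-\theta P(D-I)e$. By (B), we can therefore choose $z^*$ so that $Pm=0$.

Lemma 4.3, with $\Pi=I$ and a common exponent $\gamma>0$, gives

$$\|(I-P)\tilde z\|\le C\|K\tilde z\|\le CNt^{-\gamma}.$$

Take $\delta\in(0,\gamma)$ smaller than the least eigenvalue of $P(D-I)P$ on $\mathcal C$. Variation of constants in (18) yields $\|P\tilde z\|\le CNt^{-\delta}$. The same bound holds for $Pv=-\theta P(D-I)\tilde z$.

Hence $\langle v,Qv\rangle$ and $\langle\tilde z,Q\tilde z\rangle$ are at least $-CN^2t^{-\delta}$. So (14) and (15) hold with the terms containing $Q$ deleted, which is all that the proofs of Theorem 4.4 (i) and (ii) use.

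Part (ii) is proved in Appendix B. □

When each agent uses one coefficient, (B) says that the mean coefficient in each subnetwork exceeds 1. For example, let $n_1=n_2=1$ and $\theta=1/2$, and let $H$ be invertible. Every eigenvector with $\omega\ne0$ then has zero multipliers and $\|\mathbf x\|=\|\mathbf y\|$. The exact condition is thus

$$\alpha_1+\alpha_2\ge6,\qquad\alpha_1>1,\qquad\alpha_2>1,$$

in place of $\alpha_1,\alpha_2>3$.

### 4.4. Nonsmooth Examples

The following examples, constructed in Appendix C, show that Theorem 4.4 (iii) and Theorem 4.5 (i) fail at $\theta=1/2$.

**Proposition 4.9.** Let $\theta=1/2$, $n_1=n_2=1$ and $p=q=4$. Let $\alpha_1,\alpha_2$ be the damping coefficients of the two strategies. In each case below there are a game, an initial time and a trajectory of (7) with the stated behavior. The game satisfies Assumption 3.1, has Lipschitz costs and a bounded equilibrium set, and has $0\in Z$.

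(i) For arbitrary $\alpha_1,\alpha_2$, the strategy $\mathbf y(t)$ does not converge, and $\liminf t^2G_0(z(t))>0$.

(ii) For $\alpha_1=6$, $\alpha_2=2$ and multiplier coefficients equal to 4, we have $\alpha_*(I)=4>3$, while $G_0(z(t))\ge\log t/(16t^2)$.

Thus strict convexity cannot simply be deleted from [17, Theorem 4.2 (iii)]. Likewise, the logarithm in Theorem 4.5 (ii) cannot be removed for general diagonal $D$.

## 5. CONCLUSION

The $O(1/t^2)$ rate of algorithm (7) does not require damping at every agent. For regular costs it is enough that the eigenvectors of $K$ are sufficiently damped, and for almost all edge weights two agents can supply this damping. Moderate nonsmooth costs admit the same rate when the equilibrium set is bounded and $\theta<1/2$. As in [17], these are continuous-time rates obtained with a linearly growing feedback gain. The exact damping condition for a singular aggregate coupling or general repeated frequencies remains open, as do discrete-time counterparts.

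## APPENDIX A. PROOFS OF LEMMAS 4.1 AND 4.2

*Proof of Lemma 4.1.* We follow the separation and factorization argument of Rantzer [15]. Suppose that no such $S$ exists. Separating the affine space of matrices (9) from the open positive definite cone gives a real matrix $X\ge0$, $X\ne0$, with $\operatorname{tr}(XQ)\le0$ for every symmetric $S=\Pi S\Pi$. Hence

$$\operatorname{tr}(XD)\le\beta\operatorname{tr}X,\qquad\Pi(KX-XK)\Pi=0.$$

The second relation says that $F_\pm=\Pi(K\pm I)X^{1/2}$ satisfy $F_+F_+^\top=F_-F_-^\top$. By polar decomposition, $F_-=F_+O$ for an orthogonal matrix $O$.

Choose an orthonormal basis $(e_k)$ of $\mathbb C^d$ with $Oe_k=\mathrm e^{2\mathrm i\psi_k}e_k$, and put $\varphi_k=X^{1/2}e_k$. Then $F_-e_k=\mathrm e^{2\mathrm i\psi_k}F_+e_k$ becomes

$$\Pi(\sin\psi_k\,K-\mathrm i\cos\psi_k\,I)\varphi_k=0.$$

So each nonzero $\varphi_k$ is a multiple of a $\Pi$-mode. Since $X=\sum_k\varphi_k\varphi_k^{\mathrm H}$, we obtain $\operatorname{tr}(XD)\ge\alpha_*(\Pi)\operatorname{tr}X>\beta\operatorname{tr}X$, a contradiction. □

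*Proof of Lemma 4.2.* With $w=z+v$, algorithm (7) gives

$$t\dot z=\theta^{-1}v,\qquad t\dot v=(I-D)v-\theta t^2(\xi+Kw),\qquad t\dot w=-(D-\beta I)v-\theta t^2(\xi+Kw).$$

Denote the four terms of (10) by $V_1,\dots,V_4$. Using $\langle K(w-u),w-u\rangle=0$, we find

$$\begin{aligned}
t\dot V_1&=2\theta^2t^2G_u(z)+\theta t^2\langle\xi+Ku,v\rangle,\\
t\dot V_2&=-\langle w-u,(D-\beta I)v\rangle-\theta t^2\langle\xi+Ku,w-u\rangle,\\
t\dot V_3&=\langle z-u,(D-\beta I)v\rangle,\\
t\dot V_4&=-\tfrac2{\theta t^2}\langle Sv,Dv\rangle-2\langle Sv,\xi+Kz\rangle-\langle v,(SK-KS)v\rangle.
\end{aligned}$$

Convexity gives $\langle\xi+Ku,z-u\rangle\ge G_u(z)$, and $2\theta^2-\theta=-\kappa\theta^2$. Adding the four lines proves (11). □

## APPENDIX B. PROOF OF THEOREM 4.8 (ii)

For zero costs, $\nabla\Phi(z)=Az$ with $A=\operatorname{diag}(\mathbf L_1,0,\mathbf L_2,0)$, and $\ker K\subset\ker A$. Let $J=K^+(A+K)$, where $K^+$ is the pseudoinverse. Then $KJ=A+K$ and $JP=0$. For $Y=(z,b)$ with $b=v+Jz$, algorithm (7) becomes $t\dot Y=(t^2\mathcal K+M)Y$, where

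$$\mathcal K=\operatorname{diag}(0,-\theta K),\qquad MY=\big(\theta^{-1}(b-Jz),\ (I-D+\theta^{-1}J)(b-Jz)\big).$$

We may use complex solutions and take real or imaginary parts at the end.

Apply (1) to $\mathcal K$ and $M$, and call the resulting block diagonal matrix $\bar M$. It commutes with $\mathcal K$. For large $t$, substitute

$$Y=(I-t^{-2}\Sigma)\,\mathrm e^{t^2\mathcal K/2}\,\tilde Y,\qquad\tau=\log t.$$

Since $\mathrm e^{t^2\mathcal K/2}$ is orthogonal, we obtain $\mathrm d\tilde Y/\mathrm d\tau=(\bar M+\mathcal R(\tau))\tilde Y$ with $\mathcal R=O(\mathrm e^{-2\tau})$.

We now use the classical argument of asymptotic integration [2, Chapter 3]. Let $Y_0=O(\tau\mathrm e^{\nu\tau})$ solve $\mathrm dY_0/\mathrm d\tau=\bar MY_0$. Choose $\nu'\in(\nu-1,\nu)$ different from the real parts of all eigenvalues of $\bar M$. Let $\mathcal P_-$ and $\mathcal P_+$ be the spectral projections for real parts below and above $\nu'$. For large $T$, the map

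$$X\mapsto\int_T^\tau\mathrm e^{\bar M(\tau-\sigma)}\mathcal P_-\mathcal R\,(Y_0+X)\,\mathrm d\sigma-\int_\tau^\infty\mathrm e^{\bar M(\tau-\sigma)}\mathcal P_+\mathcal R\,(Y_0+X)\,\mathrm d\sigma$$

is a contraction in the norm $\sup_{\tau\ge T}\mathrm e^{-\nu'\tau}\|X(\tau)\|$. Its fixed point gives a solution $\tilde Y=Y_0+o(\mathrm e^{\nu\tau})$. The corresponding $Y$ extends back to $t_0$, because its equation is linear.

*Suppose that (B) fails.* Then $PDe=\bar\alpha e$ for some unit $e\in\mathcal C$ and some $\bar\alpha\le1$. On $\mathcal C\times\mathcal C$ we have $\bar M(z,b)=(\theta^{-1}b,P(I-D)b)$. Put $\nu=1-\bar\alpha$. Take $Y_0=\mathrm e^{\nu\tau}(e,\theta\nu e)$ if $\nu>0$, and $Y_0=(\tau e,\theta e)$ if $\nu=0$. In both cases $Y$ is unbounded.

*Suppose that (A) fails.* Then $P_\omega DP_\omega=(\beta-\nu)P_\omega$ for some $\omega\ne0$ and $\nu>0$. On $\{0\}\times\operatorname{range}P_\omega$, the matrix $\bar M$ acts as

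$$P_\omega(I-D+\theta^{-1}J)P_\omega=\nu P_\omega+\frac{P_\omega AP_\omega}{\mathrm i\theta\omega}.$$

The last term is skew-Hermitian, so there is an eigenvector $\varphi$ with eigenvalue $\nu+\mathrm i\nu_1$, $\nu_1\in\mathbb R$. We obtain a solution with

$$v=t^{\nu+\mathrm i\nu_1}\mathrm e^{-\mathrm i\theta\omega t^2/2}(\varphi+o(1)),$$

which is unbounded.

Define $t'>t$ by $\theta|\omega|(t'^2-t^2)=2\pi$. Integrating $\dot z=v/(\theta t)$ gives

$$z(t')-z(t)=c(t)\,t^{\nu-2}(\varphi+o(1)),\qquad|c(t)|=\frac2{\theta^2|\omega|}.$$

The strategy part of $\varphi$ is nonzero, since otherwise the multiplier rows of $K\varphi=\mathrm i\omega\varphi$ would give $\varphi=0$. Thus $t^2\|(\mathbf x,\mathbf y)\|$ is unbounded.

For zero costs, the last term of (6) equals $\rho\max_{i,j}(\|\bar Hx_i\|+\|\bar H^\top y_j\|)$. Since $\bar H$ is invertible, $t^2\mathrm{Err}(z(t))$ is unbounded too. □

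## APPENDIX C. PROOF OF PROPOSITION 4.9

We prescribe the trajectory and then construct the costs. The Laplacians vanish, so the multipliers decouple, and we keep them at zero. Write vectors in $\mathbb R\times\mathbb R\times\mathbb R^2$, and let $H(a_1,a_2,a_3)=(-a_2,a_1,a_3)$. The eigenvectors of $K$ with $\omega\ne0$ have $\|\mathbf x\|=\|\mathbf y\|$ and zero multipliers, and $\ker K$ consists of the multipliers. Hence $\alpha_*(I)=4$ in case (ii).

*The trajectory.* Let $\tau=\log t\ge\tau_0$, where $\tau_0$ will be large, and let primes denote derivatives in $\tau$. All implied constants below are independent of $\tau_0$. Put $b=(\cos\phi,\sin\phi)$, $\varrho=2b'+2(\alpha_2-1)b$, and

$$x=(t^{-1/2},\,c_1t^{-3/2},\,t^{-2}\varrho),\qquad y=(t^{-1/2},\,c_2t^{-3/2},\,b).$$

In case (i), take $\phi=\log\tau$ and $c_1=c_2=\tau_0+\tau^{-1/2}$. In case (ii), take $\phi=\tau$, $c_1=\tau/4$ and $c_2=c_1+1$.

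These curves solve (7) if $\xi\in\partial f(x)$ and $\zeta\in\partial g(y)$, where

$$\begin{aligned}\xi&=-t^{-2}\big(x''+(\alpha_1-1)x'\big)-H^\top(y+y'/2),\\\zeta&=-t^{-2}\big(y''+(\alpha_2-1)y'\big)+H(x+x'/2).\end{aligned}$$

Substitution gives

$$\begin{aligned}
\xi&=\Big(-\big(\tfrac{c_2}4+\tfrac{c_2'}2\big)t^{-3/2}+O(t^{-5/2}),\ \ \tfrac34t^{-1/2}+O(\tau t^{-7/2}),\ \ -b-\tfrac{b'}2+O(t^{-4})\Big),\\
\zeta&=\Big(-\big(\tfrac{c_1}4+\tfrac{c_1'}2\big)t^{-3/2}+O(t^{-5/2}),\ \ \tfrac34t^{-1/2}+O(\tau t^{-7/2}),\ \ 0\Big).
\end{aligned}$$

The first two derivatives of each remainder obey the same bound as the remainder. Since $\langle\varrho,b'+b''/2\rangle=(3-\alpha_2)\phi'^2+\phi'\phi''$, we get

$$\begin{aligned}
t^2\langle x,\xi'\rangle&=\tfrac38(c_2-c_1)+\tfrac12(c_2'-c_2'')-(3-\alpha_2)\phi'^2-\phi'\phi''+O(1/t),\\
t^2\langle y,\zeta'\rangle&=\tfrac38(c_1-c_2)+\tfrac12(c_1'-c_1'')+O(1/t).
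\end{aligned}$$

In case (i), both expressions equal $-\frac14\tau^{-3/2}+O(\tau^{-2})$. In case (ii), they equal $-\frac12+O(1/t)$ and $-\frac14+O(1/t)$. So they are negative for large $\tau_0$.

*The costs.* Define

$$h(\tau)=-\int_\tau^\infty\langle x,\xi'\rangle\,\mathrm d\sigma,\qquad f(a)=\sup_{\sigma\ge\tau_0}\big\{\langle\xi(\sigma),a\rangle-h(\sigma)\big\}.$$

Then $h\ge0$, and $h,h',h''$ are $O(t^{-2})$. The function $f$ is convex and Lipschitz, and $f(0)=0$. As $\sigma\to\infty$, the first two components of $\xi$ tend to zero, while the third keeps winding around the origin. Hence $f\ge0$.

We claim that for $a=x(\tau)$ the supremum is attained at $\sigma=\tau$. For $r\ge\tau_0-\tau$, put

$$\psi(r)=\frac{t^2}{c_1(\tau)}\big[\langle\xi(\tau+r),x(\tau)\rangle-h(\tau+r)\big].$$

The definition of $h$ gives $\psi'(0)=0$. Since $c_1\ge\tau_0/4$, the expansions above give

$$\psi(r)=\tfrac34\mathrm e^{-r/2}(1+\epsilon_1)-\tfrac14\mathrm e^{-3r/2}\,\frac{c_1(\tau+r)}{c_1(\tau)}(1+\epsilon_2)+\epsilon_3-\mathrm e^{-2r}\epsilon_4.$$

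Here $\epsilon_4\ge0$, and the $\epsilon_k$ and their first two derivatives in $r$ are $O(1/\tau_0)$, uniformly in $\tau$ and $r$. The ratios $c_1'/c_1$ and $c_1''/c_1$ are also $O(1/\tau_0)$.

For $|r|\le1$, the function $\psi$ is therefore within $O(1/\tau_0)$, in the $C^2$ norm, of $\frac34\mathrm e^{-r/2}-\frac14\mathrm e^{-3r/2}$. The latter has second derivative $\frac3{16}\mathrm e^{-3r/2}(\mathrm e^r-3)$, which is negative on $[-1,1]$. So, for large $\tau_0$, we have $\psi(r)\le\psi(0)=\frac12+O(1/\tau_0)$ in this range.

For $|r|\ge1$ and some $\epsilon=O(1/\tau_0)$,

$$\psi(r)\le\tfrac34(1+\epsilon)\mathrm e^{-r/2}-\tfrac14(1-\epsilon)\mathrm e^{-3r/2-\epsilon|r|}+\epsilon.$$

For small $\epsilon$, the right side is below $0.46$ on $r\ge1$, since $\frac34\mathrm e^{-1/2}<0.455$. On $r\le-1$ it is increasing, and its value at $-1$ is below $0.12$. This proves the claim.

It follows that $\xi(\tau)\in\partial f(x(\tau))$ and $f(x(\tau))\ge c_1/(4t^2)$. The same construction with $(y,\zeta,c_2)$ in place of $(x,\xi,c_1)$, where now $\epsilon_3=0$ and $\zeta\to0$, gives a Lipschitz convex function $g\ge0$ with $g(0)=0$ and $\zeta\in\partial g(y)$.

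*Conclusion.* The curves form a trajectory of (7), and $0\in Z$. The equilibrium set is bounded, because $H$ is invertible and the subgradients are bounded. Finally,

$$G_0(z)=f(x)+g(y)\ge\frac{c_1}{4t^2},$$

and the component $b$ of $y$ does not converge. This proves both statements. □
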